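\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\Dt}{\mathcal D_{\rm test}}
\newcommand{\FD}{\mathrm{FD}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\hF}{\widehat F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Network link prediction with false discovery rate control and oracle power under unstructured missingness}
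\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Ma, Xia, Zhang and Zhou (2025) showed that missing links of a weighted graphon network can be selected with finite-sample false discovery rate (FDR) control, for any missing pattern independent of the network. Their theorem gives no power guarantee. Under the same assumptions, we construct a procedure with the same FDR guarantee that is also asymptotically most powerful. For every graphon, it finds as many true links, to first order, as any FDR-controlling rule that knows the graphon and all latent positions. The power guarantee requires only that a computable cost of the missing pattern be small. We bound this cost for well-connected deterministic patterns, for block and staggered patterns, and for sparse sampling at unknown heterogeneous rates. A variant attains the minimax regret rate over block models. The main tool is a bound on false discoveries that holds simultaneously over rejection sets and can be optimized by semidefinite programming. In a two-block example, the earlier method is unlikely to make any discovery under any tuning, while ours asymptotically finds all but a vanishing fraction of the missing links.
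\end{abstract}

\section{Introduction}

A list of predicted links is useful when few of its items are wrong and it includes most of the links that could have been found. In a partially observed network, the first requirement is already delicate, because nodes are observed unequally and predictions share data. This paper shows that both requirements can be met without a model for the missing pattern and without regularity conditions on the graphon.

Consider a directed network on $[n]=\{1,\dots,n\}$ with real link weights $A=(A_{ij})_{i\ne j}$. The mask $M$ has $M_{ij}=1$ when $A_{ij}$ is hidden and $M_{ij}=0$ otherwise. We keep the assumption of Du et al.\ (2025).

\begin{assumption}\label{as:mask}
The mask $M$ is independent of $A$.
\end{assumption}

Let $\Dt$ be the set of hidden pairs and let $m=|\Dt|\ge1$. For prespecified thresholds $c_{ij}$, the hypotheses are
\begin{equation}\label{eq:hyp}
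H_{ij}:A_{ij}\le c_{ij},\qquad (i,j)\in\Dt .
\end{equation}
For a rejection set $\cR\subseteq\Dt$, let $\FD(\cR)$ count its true null hypotheses, and put
\[
\FDR(\cR)=\E\frac{\FD(\cR)}{|\cR|\vee1},\qquad \TD(\cR)=\E\{|\cR|-\FD(\cR)\}.
\]
Expectations are conditional on $M$ unless stated otherwise, so by Assumption~\ref{as:mask} we may treat $M$ as deterministic. Given $\alpha\in(0,1)$, we want to maximize $\TD$ subject to $\FDR\le\alpha$.

The main theorem of Du et al.\ (2025, Theorem 2.5) states that their method, {\tt clp}, satisfies $\FDR\le\alpha$ for every graphon and every mask. It applies the Benjamini--Hochberg (BH) procedure to small batches of conformal $p$-values within rows, and merges the decisions by e-BH (Wang and Ramdas, 2022). The authors note that this can be conservative. Their experiments inflate the e-values, a step that their theorem does not cover.

\subsection{Related literature}

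Conformal prediction of matrix entries was studied by Gui et al.\ (2023) and Shao and Zhang (2023). Lunde et al.\ (2026) allow jointly exchangeable masks that depend on the network, and obtain asymptotic coverage for missing entries. These results concern prediction sets. For multiple testing, Marandon (2024) and Blanchard et al.\ (2024) control the FDR in binary networks when pairs are sampled independently, at one rate for edges and another for non-edges. Ma et al.\ (2023) obtain asymptotic FDR control and power guarantees under a low-rank model. For independent units, Jin and Cand\`es (2023) analyze the limiting power of conformal selection, and Song et al.\ (2026) give simultaneous bounds on its false discovery proportion. We know of no earlier power-optimality result for a procedure that is valid conditionally on an arbitrary mask.

Several of our ingredients come from elsewhere. Choosing a rejection set from a simultaneous bound follows Goeman and Solari (2011). Weighting a fixed set of observed entries by a semidefinite program is due to Lee and Shraibman (2013); see also Chatterjee (2020) on deterministic masks. Those two works concern matrices of low complexity, whereas we penalize the complexity of the \emph{rejection set} and leave the graphon unrestricted. Checking a contrast between rows on columns where it is observed is the idea behind synthetic control (Abadie et al., 2010). Our proof uses decoupling and symmetrization, as in work on random submatrices (Rudelson and Vershynin, 2007), and the Gaussian argument behind the little Grothendieck inequality (Nesterov, 1998). Our two benchmarks adapt those of Sun and Cai (2007) and Nie and Wu (2023). The latter authors showed, in the two-group model, that FDR optimality can require randomizing between rejection sets of different sizes.

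\subsection{Our contributions}

First, we introduce \emph{certified link selection} ({\tt cls}), which has a plain and a mixed version. Both control the FDR for every $n$, graphon, mask and set of thresholds. Both also come with a high-probability bound on the realized number of false discoveries (Theorem~\ref{thm:fdr}). No sample splitting is used. The key step, Lemma~\ref{lem:cert}, bounds the false discoveries of all rejection sets at once.

Second, we prove finite-sample oracle inequalities for power (Theorem~\ref{thm:power}). The mask enters through one computable number $\lambda$. With a common threshold, the mixed version is asymptotically most powerful for every graphon whenever $\lambda=o(m)$. For example, this covers \emph{all} masks that reveal at least $51\%$ of each row and column, provided $m/n\to\infty$. When $m\asymp n^2$, it also covers independent sampling at unknown rates of at least $d/n$, where $d\to\infty$ arbitrarily slowly.

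Third, we prove a lower bound that matches the regret rate of the plain version over block models (Theorem~\ref{thm:lower}). We also show that tuning {\tt clp} cannot deliver these guarantees (Proposition~\ref{prop:clp}). All proofs are in the Supplementary Material.

\section{Certified link selection with FDR control}

\subsection{Model and notation}

We work with the weighted graphon model
\begin{equation}\label{eq:model}
\xi_1,\dots,\xi_n\overset{\rm i.i.d.}{\sim}{\rm Uniform}[0,1],\qquad
A_{ij}\mid\xi\sim f(\cdot\mid\xi_i,\xi_j)\ \text{ independently},
\end{equation}
where $f$ is an arbitrary unknown probability kernel. We write $\circ$ for the entrywise product, $\ip{\cdot}{\cdot}$ for the entrywise inner product, and $B_j$ for column $j$ of a matrix $B$. The vector $\one_S$ is the indicator of $S$, and $e_i$ is a standard basis vector. The letter $C$ denotes a universal constant. Let $O_j=\{i\ne j:M_{ij}=0\}$ be the rows observed in column $j$.

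Fix levels $\tau_1<\dots<\tau_G\le\infty$ with $\tau_G\ge\max c_{ij}$, and let $\tilde c_{ij}$ be the smallest level that is at least $c_{ij}$. Put $\cT_g=\{(i,j)\in\Dt:\tilde c_{ij}=\tau_g\}$ and $m_g=|\cT_g|$, discarding empty groups. One may always use the distinct thresholds as levels, so that $\tilde c_{ij}=c_{ij}$. A common threshold gives $G=1$.

\subsection{Step 1: a simultaneous bound for one level}

Fix a level $\tau$ and its group $\cT$. Let $T$ be the indicator matrix of $\cT$, and let $Y_{ij}=\one\{A_{ij}\le\tau\}$ with $Y_{jj}=0$. Rejecting each $(i,j)\in\cT$ with probability $R_{ij}$ produces on average at most $\ip{T\circ Y}{R}$ false discoveries. We estimate this number by $\ip{W\circ Y}{R}$, with weights $W$ on the observed entries.

The error in column $j$ involves the contrast $T_j-W_j$, which cannot be evaluated there. Exchangeability lets us evaluate it on other columns. Since no single column need reveal the whole contrast, we cut it into pieces and assign each piece to a column that reveals it.

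A \emph{calibration plan} consists of three objects, chosen without looking at $A$:
\begin{itemize}
\item a matrix $W$ whose column $W_j$ is supported on $O_j$;
\item vectors $b_{jk}\in\mathbb R^n$, for $j,k\in[n]$, where $b_{jk}$ is supported on $O_k$ and its coordinates sum to zero;
\item a strictly positive probability vector $\mu\in\mathbb R^n$.
\end{itemize}
Write $\|v\|_\mu^2=\sum_i\mu_iv_i^2$, with dual norm $\|x\|_*^2=\sum_ix_i^2/\mu_i$. Set $B=T-W$, and let $D_j=B_j-\sum_kb_{jk}$ be the part of the contrast left unassigned. Define
\begin{gather*}
\beta=\sum_{j,k}\|b_{jk}\|_2,\qquad
\sigma=\Big(\sum_j\|B_j\|_*^2\Big)^{1/2}+\sum_j\Big(\sum_k\|b_{jk}\|_*^2\Big)^{1/2},\\
\delta=\sup\Big\{\sum_j\|U^\top D_j\|_2:\ \sum_i\mu_i\|U_{i\cdot}\|_2^2\le1\Big\},
\end{gather*}
where $U$ ranges over matrices with $n$ rows $U_{i\cdot}$. The \emph{cost} of the plan is
\begin{equation}\label{eq:cost}
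\lambda_\cT=11(\beta+\sigma+\delta)+\sqrt{n|\cT|}.
\end{equation}
The observed imbalance of the pieces is recorded in the matrix
\begin{equation}\label{eq:Q}
Q=\sum_{j,k:\,b_{jk}\ne0}\frac{(b_{jk}\circ Y_k)(b_{jk}\circ Y_k)^\top+\diag(b_{jk}\circ Y_k)^2}{\|b_{jk}\|_2},
\end{equation}
which involves only observed entries.

For $K\ge1$, let $\cC_K(\mu)$ be the set of pairs $(R,P)$ with $R\in[0,1]^{n\times n}$ that can be written as
\begin{equation}\label{eq:class}
R=UV^\top,\qquad P=UU^\top,\qquad \sum_i\mu_iP_{ii}\le K,\qquad \max_j\|V_{j\cdot}\|_2\le1 .
\end{equation}
Such factors exist exactly when $\sum_i\mu_iP_{ii}\le K$ and $\left(\begin{smallmatrix}P&R\\R^\top&P'\end{smallmatrix}\right)\succeq0$ for some $P'$ with diagonal at most one. Thus $\cC_K(\mu)$ is described by semidefinite constraints. It accommodates every $R$ that is constant on the blocks of a partition of the nodes into $K$ classes.

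\begin{lemma}[Simultaneous bound]\label{lem:cert}
Under model \eqref{eq:model} and Assumption~\ref{as:mask}, every plan admits a random variable $Z\ge0$ such that
\[
|\ip{(T-W)\circ Y}{R}|\le \frac{\tr(QP)}{\sqrt K}+\sqrt K\,Z
\qquad\text{for all }K\ge1\text{ and }(R,P)\in\cC_K(\mu),
\]
and $\E\exp\{t(Z/\lambda_\cT-1)\}\le e^{t^2/4}$ for all $t\ge0$.
\end{lemma}

Because one $Z$ serves for all $(R,P)$, the same data can be used to choose $R$ and to bound its error.

\subsection{Construction of calibration plans}\label{sec:plans}

For fixed $\mu$, the cost is convex in $(W,(b_{jk}))$, and $\delta$ is the value of a semidefinite program. Minimizing the cost is therefore a convex program of polynomial size. Let $I$ be the set of rows with no hidden entry. Our \emph{default plan} minimizes the cost for $\mu_i=1/n$ and, if $I\ne\emptyset$, also for $\mu_i=1/(2n)+\one\{i\in I\}/(2|I|)$. It keeps the cheaper solution.

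We attach the index $g$ to the objects built for $\cT_g$, and write
\[
\lambda=\sum_{g=1}^G\lambda_{\cT_g}\ \ge\ \sqrt{nm}.
\]
To describe the connectivity of a mask, let $\Pi_k$ be the orthogonal projection onto zero-sum vectors supported on $O_k$. Then $\Lambda=\sum_k\Pi_k$ is the Laplacian of a weighted graph that joins two rows when they are observed in a common column.

\begin{proposition}[Cost of a mask]\label{prop:cost}
The default plans satisfy the following bounds.
\begin{enumerate}
\item[(a)] Suppose that $\min_j|O_j|$ and the second smallest eigenvalue of $\Lambda$ are both at least $\gamma n$, where $\gamma>0$. Then $\lambda\le34\gamma^{-1}\sqrt{Gnm}$.
\item[(b)] Suppose that at least $d\ge4$ rows and at least $d$ columns have no hidden entry. Then $\lambda\le CGn^2/\sqrt d$.
\item[(c)] Suppose that thresholds and levels are fixed in advance for all pairs, and that the $M_{ij}$ are independent with $\PP(M_{ij}=0)\ge d/n>0$. Then $\E_M\lambda\le CGn^2/\sqrt d$.
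\end{enumerate}
The condition in (a) holds if each row and each column has at least $(1+\gamma)n/2$ observed entries.
\end{proposition}

Part (b) leaves the rest of the mask arbitrary, and so includes block and staggered patterns. In part (c), the sampling probabilities need not be known or estimable.

\subsection{Step 2: aggregating the bounds for FDR control}

For each size $r\in[m]$, we look for the selection with the smallest certified error:
\begin{equation}\label{eq:sdp}
\hF(r)=\min\ \sum_{g}\Big\{\ip{W^g\circ Y^g}{R^g}+\frac{\tr(Q^gP^g)}{\sqrt K}\Big\}
+\lambda\sqrt K\Big\{1+\sqrt{2\log(1+m\sqrt K/r)}\Big\}.
\end{equation}
The minimum is over $K\in[n]$ and $(R^g,P^g)\in\cC_K(\mu^g)$ with $\sum_g\ip{T^g}{R^g}=r$. For each $K$ this is a semidefinite program, and the constant choice $R^g_{ij}=r/m$ is feasible. Let $K_r$ be the minimizing $K$. Set $\hF(0)=0$ and $K_0=1$.

A minimizer assigns the probability $x_{ij}=R^g_{ij}$ to each $(i,j)\in\cT_g$. We turn these probabilities into a set by dependent rounding (Srinivasan, 2001). While two coordinates $x,x'$ are fractional, put $u=\min(1-x,x')$ and $w=\min(x,1-x')$. Replace the two coordinates by $(x+u,x'-u)$ with probability $w/(u+w)$, and by $(x-w,x'+w)$ otherwise. This ends with exactly $r$ selected pairs and preserves every inclusion probability.

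\medskip
\noindent\textbf{Algorithm 1 ({\tt cls}).}
\begin{enumerate}
\item Compute the plans and set $\eta=2\lambda/m$. If $\eta\ge\alpha$, set $\hat r=0$ and return the empty set.
\item Compute $\hF(r)$ for $r\in[m]$.
\item Choose a size $\hat r$ by one of two rules.

\emph{Plain rule.} Maximize $r-\hF(r)$ over $r\in\{0,\dots,m\}$ subject to $\hF(r)\le(\alpha-\eta)r$.

\emph{Mixed rule.} Draw $\hat r$ from a distribution $(p_r)_{r=0}^m$ that maximizes $\sum_rp_r\{r-\hF(r)\}$ subject to $\sum_{r\ge1}p_r\hF(r)/r\le\alpha-\eta$.
\item Round the minimizer for $\hat r$. Return the resulting set, denoted $\cR_{\rm pl}$ or $\cR_{\rm mix}$.
\end{enumerate}

\begin{theorem}[FDR control of {\tt cls}]\label{thm:fdr}
Under model \eqref{eq:model} and Assumption~\ref{as:mask}, for any $n$, thresholds, levels and plans, either output $\cR$ of Algorithm 1 satisfies $\FDR(\cR)\le\alpha$ for testing \eqref{eq:hyp}, conditionally on $M$. Moreover, for every $\epsilon\in(0,1)$,
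\[
\PP\Big\{\FD(\cR)\le\hF(\hat r)+2\lambda\sqrt{K_{\hat r}\log(2/\epsilon)}\Big\}\ge1-\epsilon .
\]
\end{theorem}

The proof uses only feasibility in \eqref{eq:sdp}. The theorem therefore remains true if the minimizers are replaced by other feasible points, such as ones proposed by an external link predictor.

\section{Oracle power}

\subsection{Oracle inequalities}

Call a rule \emph{informed} if it may use $f$ and $\xi_1,\dots,\xi_n$, in addition to the observed entries and independent randomization. Our first benchmark is the best informed rule with $\FDR\le\alpha$. Such a rule may balance a large error proportion on some runs against a small one on others. We therefore also consider the customary benchmark based on the marginal FDR constraint $\E\,\FD(\cR)\le\alpha\E|\cR|$.

Let $\ell_c(x,y)=f((-\infty,c]\mid x,y)$. For real $r\in[0,m]$, define
\begin{equation}\label{eq:frontier}
F^*(r)=\min\Big\{\sum_{\Dt}\int\phi_{ij}\,\ell_{c_{ij}}:\ \ \phi_{ij}:[0,1]^2\to[0,1],\ \ \sum_{\Dt}\int\phi_{ij}=r\Big\}.
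\end{equation}
Put $r^*=\max\{r:F^*(r)\le\alpha r\}$ and $\TD^*=r^*-F^*(r^*)$. Section~\ref{sec:pf-power} verifies that $\TD^*$ is the largest $\TD$ of an informed rule satisfying the marginal constraint. The regret
\[
\Reg(\cR)=\{\TD^*-\TD(\cR)\}_++\{\E\,\FD(\cR)-\alpha\E|\cR|\}_+
\]
charges for both lost power and violation of that constraint.

For a partition $\cP$ of $[0,1]$ into at most $K$ measurable cells, let $\ell_c^{\cP}$ be $\ell_c$ averaged over products of cells. Define
\[
a_K=\inf_{\cP}\frac1m\sum_{\Dt}\|\ell_{c_{ij}}-\ell^{\cP}_{\tilde c_{ij}}\|_{L^1},\qquad
\mathcal E(K,\kappa)=\frac{ma_K+\lambda\sqrt{K\log(2K/\kappa)}}{\alpha\kappa}.
\]
In a $K$-block model with $\tilde c_{ij}=c_{ij}$, we have $a_K=0$.

\begin{theorem}[Power of {\tt cls}]\label{thm:power}
Under the conditions of Theorem~\ref{thm:fdr}, the following hold for every $K\in[n]$ and $\kappa\in(0,1]$.
\begin{enumerate}
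\item[(a)] For every informed rule $\cR^\circ$ with $\FDR(\cR^\circ)\le\alpha$,
\[
\TD(\cR_{\rm mix})\ge\TD(\cR^\circ)-\kappa m-C\,\mathcal E(K,\kappa).
\]
\item[(b)] If $\max_r\{\alpha r-F^*(r)\}\ge\alpha\kappa m$, then $\Reg(\cR_{\rm pl})\le C\,\mathcal E(K,\kappa)$.
\end{enumerate}
\end{theorem}

Neither $K$ nor $\kappa$ is an input to the algorithm. For a common threshold $c$, the condition in (b) holds for some $\kappa>0$, independent of $n$ and $M$, whenever $\PP\{\ell_c(\xi_1,\xi_2)<\alpha\}>0$. Blocks need not be separated or balanced.

Let $\rho=m^{-1}\sum_{\Dt}\PP(c_{ij}<A_{12}\le\tilde c_{ij})$ measure the effect of rounding thresholds up to levels.

\begin{corollary}[Asymptotically most powerful selection]\label{cor:ump}
Fix $\alpha$ and any kernel $f$. Along any sequence of problems with $n\to\infty$, $\lambda/m\to0$ and $\rho\to0$,
\[
\sup\{\TD(\cR^\circ):\cR^\circ\text{ informed},\ \FDR(\cR^\circ)\le\alpha\}-\TD(\cR_{\rm mix})=o(m).
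\]
If the condition in Theorem~\ref{thm:power}(b) holds with a fixed $\kappa$, then also $\Reg(\cR_{\rm pl})=o(m)$.
\end{corollary}

With boundedly many distinct thresholds, take them as levels, so that $\rho=0$. Then $\lambda/m\to0$ in case (a) of Proposition~\ref{prop:cost} if $\gamma$ is fixed and $m/n\to\infty$. In cases (b) and (c), it suffices that $m\asymp n^2$ and $d\to\infty$, with convergence in probability over $M$ in case (c). If $A_{12}$ has a continuous law, the same masks allow arbitrary thresholds. One uses $\tau_G=\infty$ and a grid that becomes finer and wider slowly enough to keep $\lambda/m\to0$.

Some condition on the mask is necessary. Give each node one of two equally likely types, let $A_{ij}$ indicate that the types agree, and set $c_{ij}=1/2$. Hide exactly the pairs between two fixed groups of nodes. Flipping all types in one group preserves the observations and reverses every hidden link. Any nonempty data-based selection thus has conditional expected false discovery proportion $1/2$. Hence $\FDR\le\alpha$ forces $\TD\le\alpha m$, whereas an informed rule attains $m/2$.

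\subsection{A matching lower bound}

Let $o_i$ be the number of observed entries in row $i$, and put $\bar d=1\vee m^{-1}\sum_{(i,j)\in\Dt}o_i$.

\begin{theorem}[Lower bound for every mask]\label{thm:lower}
Let $\alpha\le1/4$ and $c_{ij}=1/2$. For every mask there is a binary three-block model, satisfying the condition of Theorem~\ref{thm:power}(b) with $\kappa=1/5$, under which every rule based on the observed entries has
\[
\Reg(\cR)\ge\frac{\alpha m}{16\sqrt{\bar d}} .
\]
This holds even if the rule is randomized and knows $f$.
\end{theorem}

Fix $\alpha\le1/4$, $K\ge3$ and $\kappa\le1/5$. Consider the $K$-block models that satisfy the condition of Theorem~\ref{thm:power}(b) at the common threshold $1/2$. Proposition~\ref{prop:cost} and Theorems~\ref{thm:power} and~\ref{thm:lower} show that the minimax value of $\Reg/m$ has order
\begin{itemize}
\item $n^{-1/2}$, for every mask in Proposition~\ref{prop:cost}(a) with fixed $\gamma$ and $m\asymp n^2$;
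\item $d^{-1/2}$, when exactly the rows and columns of $d$ nodes are observed and $4\le d\le n/2$;
\item $d^{-1/2}$, in probability over $M$, under independent sampling at rate $d/n$ with $1\le d\le n/2$.
\end{itemize}
Indeed, $\bar d\le n$ in the first case and $\bar d=d$ in the second. In the third, with probability tending to one, $m\ge n^2/4$ and $\sum_io_i\le2nd$, so that $\bar d\le8d$. The plain rule attains all three rates while remaining valid for every graphon.

\subsection{Extensions and comparisons}

Theorems~\ref{thm:fdr} and~\ref{thm:power}, Corollary~\ref{cor:ump} and Proposition~\ref{prop:cost} hold, with the same proofs, when only a prespecified subset of the hidden pairs is tested. They also hold for undirected networks, with $A$ and $M$ symmetric and the test pairs restricted to $i<j$. In that case, Proposition~\ref{prop:cost}(c) assumes independence over $i<j$, and its proof puts weights on those pairs only.

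The next result compares {\tt cls} with the procedure covered by the main theorem of Du et al.\ (2025), namely their Algorithm 2 without inflation, run at e-BH level $\alpha$.

\begin{proposition}[Separation from {\tt clp}]\label{prop:clp}
For every $\alpha\in(0,1)$ and $p\in(0,1/2)$, there is a two-block model with the following properties at threshold $1/2$.
\begin{enumerate}
\item[(a)] For every $n$ and mask, {\tt clp} makes no rejection with probability at least $1-2p$. This holds for any local level $\alpha_{\rm BH}\in(0,1)$, split sizes, nonnegative kernel and number of derandomizations.
\item[(b)] If $\lambda/m\to0$, the ratio of $\TD(\cR_{\rm pl})$ to the expected number of false null hypotheses tends to one.
\end{enumerate}
\end{proposition}

In this example the links lie in a small fraction of the rows. Each row supplies a limited total e-value, so those rows together rarely reach the e-BH threshold.

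\section{Concluding remarks}

Finite-sample FDR control under an arbitrary independent mask is compatible with oracle power for every graphon, provided the cost of the mask is small relative to the test set. Over the block models above, it is also compatible with the minimax regret rate.

These results concern what is attainable, and we report no experiments. The constant in \eqref{eq:cost} is conservative: Algorithm 1 rejects nothing unless $2\lambda<\alpha m$, which calls for networks far larger than those simulated by Du et al.\ (2025). Since $\lambda$ does not depend on $A$, one may run {\tt clp} whenever $\lambda$ is large and still control the FDR. Sharper constants, the optimal dependence on $K$ and $G$, and power for test sets with $m=O(n)$ remain open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \emph{J. Amer. Statist. Assoc.} 105.

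Blanchard, G., Durand, G., Marandon, A. and P\'erier, R. (2024). FDR control and FDP bounds for conformal link prediction. arXiv:2404.02542.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chatterjee, S. (2020). A deterministic theory of low rank matrix completion. \emph{IEEE Trans. Inform. Theory} 66.

Du, W., Ma, W., Xia, D., Zhang, Y. and Zhou, W. (2025). Conformal network link prediction with false discovery rate control under unstructured missingness. arXiv:2507.07025.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statist. Sci.} 26.

Gui, Y., Barber, R. F. and Ma, C. (2023). Conformalized matrix completion. \emph{NeurIPS}.

Jin, Y. and Cand\`es, E. J. (2023). Selection by prediction with conformal p-values. \emph{J. Mach. Learn. Res.} 24.

Lee, T. and Shraibman, A. (2013). Matrix completion from any given set of observations. \emph{NeurIPS}.

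Lunde, R., Yang, M., Levina, E. and Zhu, J. (2026). Conformal prediction for dyadic regression under complex missingness. arXiv:2606.11136.

Ma, W., Du, L., Xia, D. and Yuan, M. (2023). Multiple testing of linear forms for noisy matrix completion. arXiv:2312.00305.

Marandon, A. (2024). Conformal link prediction for false discovery rate control. \emph{TEST} 33.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9.

Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM} 54.

Shao, M. and Zhang, Y. (2023). Distribution-free matrix prediction under arbitrary missing pattern. arXiv preprint.

Song, Z., Jin, Y. and Cand\`es, E. J. (2026). Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.

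Srinivasan, A. (2001). Distributions on level-sets with applications to approximation algorithms. \emph{FOCS}.

Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Amer. Statist. Assoc.} 102.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{J. R. Stat. Soc. B} 84.
\par}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs}

We use three standard facts (Boucheron et al., 2013, Chapters 6 and 11). First, let $x_k$ be independent, square-integrable random vectors, and let $\varepsilon_k$ be independent uniform signs. Symmetrization and the contraction principle give, for either sign,
\begin{equation}\label{eq:symm}
\E\sup_{\|v\|_\mu\le1}\pm\sum_k\big\{|\ip{x_k}{v}|-\E|\ip{x_k}{v}|\big\}
\le2\E\Big\|\sum_k\varepsilon_kx_k\Big\|_*\le2\Big(\sum_k\E\|x_k\|_*^2\Big)^{1/2}.
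\end{equation}
Second, suppose that a function $X$ of independent variables changes by at most $s_k$ when the $k$th variable is replaced. Then
\begin{equation}\label{eq:bd}
\E e^{t(X-\E X)}\le\exp\Big(t^2\sum_ks_k^2/8\Big).
\end{equation}
Third, a standard Gaussian vector $\zeta$ satisfies
\begin{equation}\label{eq:gauss}
\|U^\top x\|_2=\sqrt{\pi/2}\;\E_\zeta|\ip{x}{U\zeta}|,\qquad
\E_\zeta\|U\zeta\|_\mu^2=\sum_i\mu_i\|U_{i\cdot}\|_2^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cert}}

\emph{Decoupling.} Add an independent node $0$ to model \eqref{eq:model}, giving a new column $Y_0\in\{0,1\}^n$. For $S\subseteq[n]$, define the seminorm
\[
N_S(x)=\E\big\{|\ip{x\circ\one_S}{Y_0}|\ \big|\ \xi_1,\dots,\xi_n\big\}.
\]
It depends only on $\xi_S=(\xi_i)_{i\in S}$. Given $\xi_S$, the vectors $\one_S\circ Y_k$ with $k\notin S$ are independent copies of $\one_S\circ Y_0$. For $k\in[n]$, put
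\[
u_k(S,v)=|\ip{B_k\circ v\circ\one_S}{Y_k}|-N_S(B_k\circ v)
-\sum_j\big\{|\ip{b_{jk}\circ v\circ\one_S}{Y_k}|-N_S(b_{jk}\circ v)\big\},
\]
and let $Z_S=\sup_{\|v\|_\mu\le1}\sum_{k\in[n]\setminus S}u_k(S,v)\ge0$.

Condition on $\xi_S$. Apply \eqref{eq:symm} once with $x_k=B_k\circ\one_S\circ Y_k$, and once for each $j$ with $x_k=b_{jk}\circ\one_S\circ Y_k$. This gives $\E(Z_S\mid\xi_S)\le2\sigma$. Replacing column $k$ changes $Z_S$ by at most $s_k=\|B_k\|_*+\sum_j\|b_{jk}\|_*$, and Minkowski's inequality gives $\sum_ks_k^2\le\sigma^2$. Let $\E_S$ denote the average over all subsets $S$, and set $\bar Z=\E_SZ_S$. By \eqref{eq:bd} and Jensen's inequality,
\begin{equation}\label{eq:Zbar}
\E e^{t\bar Z}\le\exp(2\sigma t+\sigma^2t^2/8),\qquad t\ge0 .
\end{equation}

\emph{Transfer between columns.} The $k$th coordinates of $B_k$ and $b_{jk}$ vanish, so $u_k(S,v)$ does not depend on whether $k\in S$. Hence, for all $v$,
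\[
\sum_k\E_Su_k(S,v)=2\E_S\sum_{k\notin S}u_k(S,v)\le2\bar Z\|v\|_\mu .
\]
Taking $U$ with one column in the definition of $\delta$ shows that $\sum_j|\ip{D_j}{x}|\le\delta\|x\|_\mu$ for all $x$. Also $\|v\circ\one_S\circ Y_0\|_\mu\le\|v\|_\mu$. The triangle inequality for $N_S$ therefore gives
\[
\sum_jN_S(B_j\circ v)-\sum_{j,k}N_S(b_{jk}\circ v)\le\sum_jN_S(D_j\circ v)\le\delta\|v\|_\mu .
\]
Combining the last two displays yields
\begin{equation}\label{eq:transfer}
\sum_k\E_S|\ip{B_k\circ v\circ\one_S}{Y_k}|\le\sum_{j,k}\E_S|\ip{b_{jk}\circ v\circ\one_S}{Y_k}|+(\delta+2\bar Z)\|v\|_\mu .
\end{equation}
For any vector $x$, the first two moments of $\ip{x}{\one_S}$ give
\[
|\ip{x}{\one}|\le2\E_S|\ip{x}{\one_S}|\le\{\ip{x}{\one}^2+\|x\|_2^2\}^{1/2}.
\]
Use the first inequality on the left of \eqref{eq:transfer} and the second on the right. Cauchy--Schwarz with weights $\|b_{jk}\|_2$, together with \eqref{eq:Q}, then gives
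\begin{equation}\label{eq:vec}
\sum_k|\ip{B_k\circ Y_k}{v}|\le\sqrt{\beta\,v^\top Qv}+(2\delta+4\bar Z)\|v\|_\mu\qquad\text{for all }v .
\end{equation}

\emph{Passing to matrices.} Factor $(R,P)$ as in \eqref{eq:class}. Apply \eqref{eq:vec} with $v=U\zeta$, and use \eqref{eq:gauss} and Jensen's inequality:
\begin{align*}
|\ip{B\circ Y}{R}|\le\sum_k\|U^\top(B_k\circ Y_k)\|_2
&\le\sqrt{\pi/2}\,\big\{\sqrt{\beta\tr(QP)}+(2\delta+4\bar Z)\sqrt K\big\}\\
&\le\tr(QP)/\sqrt K+\sqrt K\,Z ,
\end{align*}
where $Z=\beta+\sqrt{\pi/2}\,(2\delta+4\bar Z)$. The last step is the arithmetic--geometric mean inequality. Since $8\sqrt{\pi/2}<11$, \eqref{eq:Zbar} gives $\E e^{t(Z-\lambda_\cT)}\le e^{\pi\sigma^2t^2}\le e^{\lambda_\cT^2t^2/4}$ for $t\ge0$. \qed

\subsection{Proof of Proposition~\ref{prop:cost}}

It suffices to exhibit, for each group $\cT$, a plan of small cost that uses one of the two default choices of $\mu$. Let $t_j=\sum_iT_{ij}$.

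(a) Take $\mu_i=1/n$, $W_j=t_j\one_{O_j}/|O_j|$ and $b_{jk}=\Pi_k\Lambda^+B_j$, where $\Lambda^+$ is the pseudoinverse. The kernel of $\Lambda$ is spanned by $\one$, and $B_j\perp\one$. Hence $\sum_kb_{jk}=B_j$ and $\delta=0$. Moreover,
\[
\sum_k\|b_{jk}\|_2^2=B_j^\top\Lambda^+B_j\le\frac{\|B_j\|_2^2}{\gamma n},\qquad
\|B_j\|_2^2=\frac{t_j(t_j+|O_j|)}{|O_j|}\le\frac{t_j}{\gamma}.
\]
Here $\|\cdot\|_*=\sqrt n\|\cdot\|_2$ and $\sum_j\sqrt{t_j}\le\sqrt{n|\cT|}$. It follows that $\beta\le\sqrt{n|\cT|}/\gamma$ and $\sigma\le2\sqrt{n|\cT|}/\gamma$. Thus $\lambda_\cT\le34\sqrt{n|\cT|}/\gamma$, and the claim follows from $\sum_g\sqrt{m_g}\le\sqrt{Gm}$.

If every row has at least $(1+\gamma)n/2$ observed entries, any two rows share at least $\gamma n$ observed columns. For $x\perp\one$, this gives
\[
x^\top\Lambda x=\sum_k\frac1{|O_k|}\sum_{\substack{i,i'\in O_k\\ i<i'}}(x_i-x_{i'})^2\ge\gamma\sum_{i<i'}(x_i-x_{i'})^2=\gamma n\|x\|_2^2 ,
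\]
which proves the last assertion of the proposition.

(b) Use the second choice of $\mu$. Let $J$ consist of $d$ fully observed columns, and put $I_j=I\setminus\{j\}$. Set $W_j=t_j\one_{I_j}/|I_j|$. Let $b_{jk}=0$ for $k\notin J$, and for $k\in J$ let
\[
b_{jk}=\frac1{|I_j|}\sum_{i\ne k:\,T_{ij}=1}\ \sum_{i'\in I_j\setminus\{k\}}\frac{e_i-e_{i'}}{|J\setminus\{i,i'\}|}.
\]
Then $\sum_kb_{jk}=B_j$, so $\delta=0$. The $i$th coordinate of $b_{jk}$ is zero or has the sign of $B_{ij}$, and its absolute value is at most $2|B_{ij}|/d$. Hence $\sum_k(b_{jk})_i^2\le2B_{ij}^2/d$. Since $|I_j|\ge|I|/2\ge d/2$,
\[
\|B_j\|_2^2=t_j+t_j^2/|I_j|\le3n^2/d,\qquad
\|B_j\|_*^2\le2nt_j+2|I|t_j^2/|I_j|\le6n^2 .
\]
Only $d$ values of $k$ contribute, so $\beta\le\sqrt2\sum_j\|B_j\|_2\le\sqrt6\,n^2/\sqrt d$. Also $\sigma\le\sqrt6\,n^{3/2}+\sqrt{12}\,n^2/\sqrt d$. Finally, $\sqrt{n|\cT|}\le n^{3/2}\le n^2/\sqrt d$.

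(c) Write $p_{ij}=\PP(M_{ij}=0)$. Take $\mu_i=1/n$, all $b_{jk}=0$, and
\[
W_{ij}=\one\{\tilde c_{ij}=\tau\}(1-M_{ij})(1-p_{ij})/p_{ij},\qquad i\ne j.
\]
This plan serves only to bound the minimum, so its dependence on $p_{ij}$ is harmless. The entries of $B=D$ are independent and centered, with variances at most $n/d$. Thus $\E_M\sigma\le(\sum_j\E_M\|B_j\|_*^2)^{1/2}\le n^2/\sqrt d$. For $\|v\|_\mu\le1$, we have $\E_M|\ip{B_j}{v}|\le n/\sqrt d$. By \eqref{eq:gauss} and \eqref{eq:symm},
\[
\E_M\delta\le\sqrt{\pi/2}\;\E_M\sup_{\|v\|_\mu\le1}\sum_j|\ip{B_j}{v}|\le3\sqrt{\pi/2}\;n^2/\sqrt d .
\]
The term $\sqrt{n|\cT|}$ is bounded as in (b). Summing over the groups completes (b) and (c). \qed

\subsection{Proof of Theorem~\ref{thm:fdr}}

Assume $\eta<\alpha$, since otherwise nothing is rejected. Let $Z^g$ be given by Lemma~\ref{lem:cert} for group $g$, and put $X=\lambda^{-1}\sum_gZ^g-1$. This is a convex combination of the variables $Z^g/\lambda_{\cT_g}-1$. Hence $\E e^{tX}\le e^{t^2/4}$ for $t\ge0$. It follows that $\E X\le0$ and $\PP(X>x)\le e^{-x^2}$ for $x\ge0$.

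Let $F(r)=\sum_g\ip{T^g\circ Y^g}{R^g}$, evaluated at the solution for size $r$, with $F(0)=0$. Since $c_{ij}\le\tilde c_{ij}$ and rounding preserves inclusion probabilities,
\[
\E\{\FD(\cR)\mid\xi,A,\hat r\}\le F(\hat r),\qquad |\cR|=\hat r .
\]
For $r\ge1$, write $u=m\sqrt{K_r}/r$. Lemma~\ref{lem:cert} and \eqref{eq:sdp} give
\begin{equation}\label{eq:slip}
\frac{F(r)-\hF(r)}r\le\frac\lambda m\,u\big\{X-\sqrt{2\log(1+u)}\big\}.
\end{equation}
The right side is positive only if $X>0$ and $u<e^{X^2/2}-1$. For all $r$ at once, it is therefore at most $H=(\lambda/m)X_+(e^{X_+^2/2}-1)$. By the tail bound for $X$,
\[
\E H\le\frac\lambda m\int_0^\infty x(e^{x^2/2}-1)\,2xe^{-x^2}\,dx=\frac\lambda m\Big(\sqrt{2\pi}-\frac{\sqrt\pi}2\Big)\le\eta .
\]
Given the data, each rule draws $\hat r$ from a distribution $(p_r)$ with $\sum_{r\ge1}p_r\hF(r)/r\le\alpha-\eta$. For the plain rule, this distribution is a point mass. Consequently,
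\[
\FDR(\cR)\le\E\sum_{r\ge1}p_r\frac{F(r)}r\le\alpha-\eta+\E H\le\alpha .
\]
Since $F(r)\le\hF(r)+mH$, we also obtain two bounds for later use:
\begin{equation}\label{eq:value}
\TD(\cR)\ge\E\sum_rp_r\{r-\hF(r)\}-2\lambda,\qquad
\E\,\FD(\cR_{\rm pl})-\alpha\E|\cR_{\rm pl}|\le2\lambda .
\end{equation}

For the probability bound, condition on $(\xi,A,\hat r)$ and fix $t\ge0$. The product of $1+(e^t-1)x_{ij}$ over the null pairs is concave along each rounding direction. Each rounding step has mean zero, so this product is a supermartingale. The moment generating function of $\FD(\cR)$ is thus bounded by that under independent rounding. Hoeffding's argument gives $\PP\{\FD(\cR)>F(\hat r)+x\}\le e^{-2x^2/m}$. Take $x=\lambda\sqrt{\log(2/\epsilon)}$ and use $\lambda^2\ge m$ to bound this probability by $\epsilon/2$. Finally, \eqref{eq:slip} gives $F(\hat r)\le\hF(\hat r)+\lambda\sqrt{K_{\hat r}}\,X_+$, and $X_+\le\sqrt{\log(2/\epsilon)}$ with probability at least $1-\epsilon/2$. \qed

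\subsection{Proofs of Theorem~\ref{thm:power} and Corollary~\ref{cor:ump}}\label{sec:pf-power}

Put $L_{ij}=\ell_{c_{ij}}(\xi_i,\xi_j)$. Then
\begin{equation}\label{eq:dual}
F^*(r)=\max_{0\le t\le1}\Big\{tr-\sum_{\Dt}\E(t-L_{ij})_+\Big\}.
\end{equation}
Indeed, $\phi\ell\ge t\phi-(t-\ell)_+$ pointwise. Equality holds if $\phi=1$ on $\{\ell<t\}$ and $\phi=0$ on $\{\ell>t\}$, and we can choose $t$ and the value on $\{\ell=t\}$ to obtain total size $r$. Thus $F^*$ is convex, $F^*(0)=0$, and its slopes lie in $[0,1]$.

Given $\xi$, the hidden entries are independent of everything that an informed rule $\cR^\circ$ uses. With $L^\circ=\sum_{\cR^\circ}L_{ij}$, we therefore have
\begin{equation}\label{eq:informed}
\FDR(\cR^\circ)=\E\frac{L^\circ}{|\cR^\circ|\vee1},\qquad \E\,\FD(\cR^\circ)=\E L^\circ .
\end{equation}
Taking $\phi_{ij}(x,y)=\PP\{(i,j)\in\cR^\circ\mid\xi_i=x,\xi_j=y\}$ shows that $\E\,\FD(\cR^\circ)\ge F^*(\E|\cR^\circ|)$. The marginal constraint hence implies $\E|\cR^\circ|\le r^*$ and $\TD(\cR^\circ)\le\TD^*$. Rejecting with the probabilities that solve \eqref{eq:frontier} at $r^*$ attains $\TD^*$.

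The next lemma compares the certified curve with the oracle curve.

\begin{lemma}\label{lem:frontier}
Let $\Delta$ be the maximum of $\{\hF(r)-F^*(r)\}_+$ over integers $r\in[\kappa m,m]$. For every $K\in[n]$,
\[
\E\Delta\le ma_K+14\lambda\sqrt{K\log(2K/\kappa)}.
\]
\end{lemma}

\begin{proof}
Fix a partition $\cP$ with cell measures $\pi_1,\dots,\pi_K$, some of which may be zero. Let $a(\cP)$ be its approximation error in the definition of $a_K$, and let $z_i$ be the index of the cell containing $\xi_i$.

For $\Phi^g\in[0,1]^{K\times K}$, consider the block rule $R^g_{ij}=\Phi^g_{z_iz_j}$. It has the factors $U_{i\cdot}=\sqrt K\,e_{z_i}^\top$ and $V_{j\cdot}=(\Phi^ge_{z_j})^\top/\sqrt K$. Hence $(R^g,P)\in\cC_K(\mu^g)$, where $P_{ii'}=K\one\{z_i=z_{i'}\}$ is the same for all block rules.

Given $\xi_k$, the vectors $Y^g_{ik}e_{z_i}$, $i\ne k$, are i.i.d.\ and have norm at most one. For a zero-sum vector $b$ supported on $O_k$, their means cancel, so $\E\|\sum_ib_iY^g_{ik}e_{z_i}\|_2^2\le\|b\|_2^2$. Substituting into \eqref{eq:Q} gives
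\begin{equation}\label{eq:trace}
\E\tr(Q^gP)\le2K\beta^g .
\end{equation}

Next, define the counts
\[
N^g_{ab}=\sum_{\cT_g}\one\{z_i=a,z_j=b\},\qquad
\widetilde N^g_{ab}=\sum_{\cT_g}\one\{z_i=a,z_j=b\}Y^g_{ij},
\]
and let $\Xi_1=\sum_{g,a,b}|N^g_{ab}-\E N^g_{ab}|$ and $\Xi_2=\sum_{g,a,b}|\widetilde N^g_{ab}-\E\widetilde N^g_{ab}|$. Summands indexed by disjoint pairs are independent. A pair shares both nodes with at most two ordered pairs, and exactly one node with at most $4n$ ordered pairs. Each count therefore has variance at most $m_g\pi_a\pi_b\{2+4n(\pi_a+\pi_b)\}$. By Cauchy--Schwarz and $K\le n$,
\begin{equation}\label{eq:counts}
\E(\Xi_1+\Xi_2)\le2\sum_g\sqrt{m_g(2K^2+8nK)}\le7\lambda\sqrt K .
\end{equation}

Fix an integer $r\in[\kappa m,m]$, and let $(\phi_{ij})$ solve \eqref{eq:frontier}. Obtain $\Phi^g$ by averaging $m_g^{-1}\sum_{\cT_g}\phi_{ij}$ over products of cells. Then
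\[
\sum_{g,a,b}\Phi^g_{ab}\,\E N^g_{ab}=r,\qquad
\sum_{g,a,b}\Phi^g_{ab}\,\E\widetilde N^g_{ab}=\sum_{\Dt}\int\phi_{ij}\,\ell^{\cP}_{\tilde c_{ij}}\le F^*(r)+ma(\cP).
\]
The realized size of this block rule is within $\Xi_1$ of $r$. Move the matrices $\Phi^g$ linearly towards zero, or towards the all-ones matrix, until the size equals $r$. Since $\widetilde N^g_{ab}\le N^g_{ab}$, this adds at most $\Xi_1$ to the weighted null count. We obtain a feasible block rule with
\[
\sum_g\ip{T^g\circ Y^g}{R^g}\le F^*(r)+ma(\cP)+\Xi_1+\Xi_2 .
\]
Insert this rule into \eqref{eq:sdp}, and use Lemma~\ref{lem:cert} to replace $W^g$ by $T^g$. Simultaneously for all these $r$,
\begin{align*}
\hF(r)-F^*(r)\le{}& ma(\cP)+\Xi_1+\Xi_2+\frac2{\sqrt K}\sum_g\tr(Q^gP)\\
&+\sqrt K\sum_gZ^g+\lambda\sqrt K\big\{1+\sqrt{2\log(2K/\kappa)}\big\}.
\end{align*}
The right side is nonnegative and does not depend on $r$, so it bounds $\Delta$. Use \eqref{eq:trace}, \eqref{eq:counts}, $4\sum_g\beta^g\le\lambda$ and $\sum_g\E Z^g\le\lambda$. They show that its expectation is at most $ma(\cP)+\lambda\sqrt K\{10+\sqrt{2\log(2K/\kappa)}\}$. Take the infimum over $\cP$.
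\end{proof}

We now prove the theorem. If $\eta\ge\alpha$, then $\mathcal E(K,\kappa)\ge m/3$ and both claims are trivial. Assume $\eta<\alpha$.

\emph{Part (a).} Define
\[
\Delta_0=\int_0^1\Big|\sum_{\Dt}\big[\one\{L_{ij}\le x\}-\PP(L_{ij}\le x)\big]\Big|\,dx .
\]
Each pair shares a node with at most $4n$ pairs, and each covariance is at most $1/4$. Thus $\E\Delta_0\le\sqrt{nm}\le\lambda$. For every $t\in[0,1]$, we have $L^\circ\ge t|\cR^\circ|-\sum_{\Dt}(t-L_{ij})_+$. Since $(t-L)_+=\int_0^t\one\{L\le x\}\,dx$, formula \eqref{eq:dual} gives $L^\circ\ge F^*(|\cR^\circ|)-\Delta_0$.

For $r\ge1$, let $q_r=\PP(|\cR^\circ|=r)\one\{r\ge\kappa m\}$. By \eqref{eq:informed},
\[
\sum_rq_r\frac{F^*(r)}r\le\alpha+\frac\lambda{\kappa m},\qquad
\sum_rq_r\{r-F^*(r)\}\ge\TD(\cR^\circ)-\kappa m-\lambda .
\]
Put
\[
\theta=\frac{\alpha-\eta}{\alpha+(\lambda+\Delta)/(\kappa m)}\in(0,1),\qquad\text{so that}\qquad(1-\theta)m\le\frac{3\lambda+\Delta}{\alpha\kappa}.
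\]
The distribution with mass $\theta q_r$ at each $r\ge1$, and the remaining mass at zero, is feasible for the mixed rule. Its objective value is at least
\[
\theta\{\TD(\cR^\circ)-\kappa m-\lambda-\Delta\}\ge\TD(\cR^\circ)-\kappa m-\lambda-\Delta-\frac{3\lambda+\Delta}{\alpha\kappa}.
\]
The optimal value is no smaller. Take expectations and apply \eqref{eq:value} and Lemma~\ref{lem:frontier}.

\emph{Part (b).} The function $\psi(r)=\alpha r-F^*(r)$ is concave and $1$-Lipschitz, with $\psi(r^*)\ge0$. Choose $r^\circ$ with $\psi(r^\circ)\ge\alpha\kappa m$. Then $\kappa m\le r^\circ\le r^*$. Set $t=(\Delta+3\lambda)/(\alpha\kappa m)$.

If $t\le1$, the integer $r=\lceil(1-t)r^*+tr^\circ\rceil$ lies in $[\kappa m,m]$ and satisfies $\psi(r)\ge\Delta+3\lambda-1\ge\Delta+2\lambda$. Hence $\hF(r)\le\alpha r-2\lambda\le(\alpha-\eta)r$, so $r$ is feasible for the plain rule. The map $r\mapsto r-F^*(r)$ is nondecreasing and $1$-Lipschitz. Therefore
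\[
\hat r-\hF(\hat r)\ge r-F^*(r)-\Delta\ge\TD^*-tm-\Delta .
\]
If $t>1$, the final lower bound is negative, and it still holds because size zero is feasible. Take expectations and apply Lemma~\ref{lem:frontier} and both inequalities in \eqref{eq:value}. \qed

\medskip
\emph{Proof of Corollary~\ref{cor:ump}.} For $c\le c'$, we have $\|\ell_c-\ell_{c'}\|_{L^1}=\PP(c<A_{12}\le c')$. Hence $a_K\le\rho+\omega_K$, where $\omega_K=\inf_{\cP}\sup_c\|\ell_c-\ell_c^{\cP}\|_{L^1}$ depends only on $f$ and $K$. The same identity shows that $\{\ell_c\}$ is totally bounded in $L^1$. The dyadic averaging operators are $L^1$ contractions that converge strongly to the identity, so they converge uniformly on this family. Thus $\omega_K\to0$.

For fixed $K$ and $\kappa$, it follows that $\limsup_n\mathcal E(K,\kappa)/m\le\omega_K/(\alpha\kappa)$. Let $K\to\infty$ in Theorem~\ref{thm:power}, and in part (a) then let $\kappa\to0$. The difference in the corollary is nonnegative, because $\cR_{\rm mix}$ is itself an informed rule with $\FDR\le\alpha$. \qed

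\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\epsilon=1/(8\sqrt{\bar d})$ and $p=\alpha/(1/2-\epsilon+\alpha)$, so that $\alpha\le p\le2/5$. Give each node type $0$, $-$ or $+$, with probabilities $1-2p$, $p$ and $p$. According to the type of the row node $i$, let $A_{ij}=0$ with probability $0$, $1/2-\epsilon$ or $1/2+\epsilon$, and let $A_{ij}=1$ otherwise.

Since $F^*((1-2p)m)=0$, the condition of Theorem~\ref{thm:power}(b) holds with $\kappa=1/5$. Our choice of $p$ gives $p(1/2-\epsilon)=\alpha(1-p)$, and hence $r^*=(1-p)m$. So $\TD^*$ is attained by the informed rule $\cR^*$ that rejects all test pairs in rows of types $0$ and $-$. This rule meets the marginal constraint with equality.

For any rule, define $\Psi(\cR)=\E|\cR|/2-\E\,\FD(\cR)$. Direct expansion gives
\[
(1-\alpha)\Psi(\cR)=(\tfrac12-\alpha)\TD(\cR)-\tfrac12\{\E\,\FD(\cR)-\alpha\E|\cR|\}.
\]
As $\alpha\le1/4$, this implies $\Reg(\cR)\ge\Psi(\cR^*)-\Psi(\cR)$. Also $\Psi(\cR^*)=m\{(1-2p)/2+p\epsilon\}$.

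Let $v_i$ be the total variation distance between the laws of the observed data given that node $i$ has type $-$ and type $+$. These laws differ only in the $o_i$ observed entries of row $i$, which are independent of the other entries. Each of these entries contributes Kullback--Leibler divergence
\[
2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le\frac{32}3\epsilon^2 .
\]
Pinsker's inequality gives $v_i\le3\epsilon\sqrt{o_i}$, and Jensen's inequality then gives $\sum_{(i,j)\in\Dt}v_i\le3m/8$. For a rule based on the observed data, the probabilities of rejecting $(i,j)$ under the two types differ by at most $v_i$. By \eqref{eq:informed},
\[
\Psi(\cR)=\sum_{\Dt}\E\big[\one\{(i,j)\in\cR\}(\tfrac12-L_{ij})\big]\le\sum_{(i,j)\in\Dt}\Big(\frac{1-2p}2+p\epsilon v_i\Big).
\]
Therefore $\Reg(\cR)\ge mp\epsilon/2\ge\alpha m/(16\sqrt{\bar d})$. \qed

\subsection{Proof of Proposition~\ref{prop:clp}}

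Call row $i$ active if $\xi_i\le p$. In an inactive row, let $A_{ij}$ be uniform on $[0,0.1]$. In an active row, add to this an independent Bernoulli$(1-\alpha/2)$ variable.

(a) We recall the construction of Du et al.\ (2025). The hidden columns of row $i$ are divided into batches. The columns $j$ of a batch $\mathcal B$ receive disjoint sets $\mathcal J_j$ of calibration columns. Each prediction $\widehat A_{ij'}$, for $j'\in\mathcal J_j\cup\{j\}$, is a weighted average of the training entries of row $i$, or a common constant if there are none. The $p$-value is
\[
\mathfrak p_j=\frac{1+\#\{j'\in\mathcal J_j:A_{ij'}-\widehat A_{ij'}<1/2-\widehat A_{ij}\}}{1+|\mathcal J_j|}.
\]
If BH at level $\alpha_{\rm BH}$ rejects $\mathcal S\subseteq\mathcal B$, the e-value is $\mathfrak e_{ij}=|\mathcal B|\one\{j\in\mathcal S\}/\{\alpha_{\rm BH}(|\mathcal S|\vee1)\}$. These values are averaged over repetitions and passed to e-BH.

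In an inactive row, every calibration residual is smaller than $1/2-\widehat A_{ij}$. All $p$-values equal one, so all e-values vanish.

For an active row, condition on $\xi$, the random splits and all entries of the training columns. For each $j$, the predictions $\widehat A_{ij'}$ with $j'\in\mathcal J_j\cup\{j\}$ apply one common function to the entries of column $j'$ in the training rows. The residuals $A_{ij'}-\widehat A_{ij'}$ are therefore i.i.d.\ with a continuous law. On the event $A_{ij}\le1/2$, the value $\mathfrak p_j$ is at least the normalized rank of the true residual, which is super-uniform. This event has probability $\alpha/2$ and is independent of $\mathfrak p_j$. Hence $\PP(\mathfrak p_j\le t)\le2t/\alpha$.

The $p$-values of a batch use disjoint columns, so they are conditionally independent. Let $s_j$ be the number of BH rejections when $\mathfrak p_j$ is replaced by zero. Then $s_j$ is independent of $\mathfrak p_j$, and the leave-one-out identity for BH gives
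\[
\E\,\mathfrak e_{ij}=\frac{|\mathcal B|}{\alpha_{\rm BH}}\,\E\frac{\one\{\mathfrak p_j\le\alpha_{\rm BH}s_j/|\mathcal B|\}}{s_j}\le\frac2\alpha .
\]
Removing the conditioning, the averaged e-values have expected sum at most $2pm/\alpha$. For e-BH to make $k\ge1$ rejections, $k$ of them must be at least $m/(\alpha k)$, so their sum must be at least $m/\alpha$. By Markov's inequality, this has probability at most $2p$.

(b) Here $F^*$ has slope $\alpha/2$ up to $pm$ and slope one afterwards. Thus $\TD^*=pm(1-\alpha/2)$, which is the expected number of false null hypotheses. Theorem~\ref{thm:power}(b) applies with $K=2$, $a_2=0$ and $\kappa=p/2$. For fixed $\alpha$ and $p$, it gives $\TD^*-\TD(\cR_{\rm pl})=O(\lambda)=o(m)$. \qed

\end{document}
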